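# Hard-Edge Eigenvector Overlaps of Chiral Non-Hermitian Gaussian Matrices Are Not Determined by the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near the spectral origin, the mean eigenvector overlap of a non-Hermitian random matrix has been predicted to have a shape fixed by the symmetry class and the number of protected zero modes. We settle this prediction for Gaussian matrices with a separable covariance of bounded condition number, in all seven rotation-invariant hard-edge classes. After unfolding, the limiting eigenvalue process does not depend on the covariance. The mean overlap is the sum of a flat part and a part that counts the enclosed eigenvalues. In classes D and C, their relative weight is fixed and the predicted relation holds. In the five chiral classes, the profile depends on a further real parameter (two in class AIII†), which we compute. The overlaps can then distinguish the indices $\nu$ and $-\nu$, although the eigenvalues cannot. The proof rests on two exact finite-size identities and uses no replicas.

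## I. Introduction

The overlaps of left and right eigenvectors control how strongly the eigenvalues of a non-Hermitian matrix react to perturbations. For the Ginibre ensemble, their means were found by Chalker and Mehlig [1], and the law of the diagonal overlap in Refs. [2,3]. Overlaps depend on the scalar product, so they can be universal only after normalization. In the known bulk results, a single amplitude suffices [4].

When the eigenvalues come in pairs $\pm z$, the origin is a hard edge with statistics of its own [5,6]. Building on a duality with Hermitian level statistics [7], Chen, Xiao, and Ryu [8] used replicas to express the mean diagonal overlap $\mathcal O_1$ and the eigenvalue density $R_1$ through one function of $s=|z|^2$:

$$
\pi\mathcal O_1=\frac\beta4\,[1+\mathcal P_1(s)],\qquad \pi R_1=\frac{d}{ds}[s\mathcal P_1(s)].\tag{1}
$$

They proposed that only the amplitude of $\mathcal O_1$ is model dependent, and confirmed the shape numerically in a bipartite lattice model. The first formula in Eq. (1) is a sum of two terms. Do these terms have separate meanings, and what forces their weights to be equal?

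In this work, we answer both questions for Gaussian ensembles with a well-conditioned separable covariance. The constant term is the response of an eigenvalue to perturbations that respect the pairing $\pm z$. The second term is the response to perturbations that break it. Their weights are locked in classes D and C. With sublattice symmetry they are not, and the normalized profile is not universal. We find all profiles that occur in these ensembles.

Our method draws on several earlier ideas. Overlaps are the diffusion coefficients of eigenvalues [2,9], and our two identities express stationarity under two diffusions. The second is a finite-size counterpart, for the hard-edge classes, of the large-$N$ formula of Belinschi, Nowak, Speicher, and Tarnowski for bi-unitarily invariant matrices [10]. Equidistribution of singular vectors was applied to overlaps in Ref. [11]. Our expansion of the characteristic polynomial follows the strategy of Ref. [12], and Appendix B uses a Kac–Rice computation in the spirit of Ref. [13].

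Section II states the results. Section III derives the exact identities, and Sec. IV takes the large-$N$ limit. We conclude in Sec. V. Appendix A treats the eigenvalues, and Appendix B shows that the two parts of the overlap have different shapes.

## II. Summary of Main Results

### A. Symmetry Classes and Ensembles

Matrices act on $\mathbb C^{dN}$, where $d=2$ with Kramers degeneracy and $d=1$ otherwise. The five *chiral* classes obey $\mathcal SG\mathcal S=-G$. Here $\mathcal S=E_1-E_2$, and the $E_j$ are complementary orthogonal projectors of ranks $D_j$. Classes D and C have a single block, $E_1=I$ and $D_1=N$.

Every class except AIII† has a transposition

$$
X^\tau=\mathcal CX^T\mathcal C^{-1},\qquad \mathcal C\ \text{unitary},\qquad \mathcal C^T=\epsilon\,\mathcal C .
$$

The constraints in the table define a complex vector space $\mathcal G$. The last column anticipates Theorem 2.

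| Class | $G^\tau$ | $\epsilon$ | $\mathcal S^\tau$ | $\beta$ | $d$ | Free parameters |
|---|---|---|---|---|---|---|
| AIII† | none | none | none | 2 | 1 | $\theta,\chi$ |
| BDI₀ | $G$ | $+1$ | $\mathcal S$ | 1 | 1 | $\theta$ |
| CII₀ | $G$ | $-1$ | $\mathcal S$ | 4 | 2 | $\theta$ |
| CI₀ | $G$ | $+1$ | $-\mathcal S$ | 1 | 1 | $\chi$ |
| DIII₀ | $G$ | $-1$ | $-\mathcal S$ | 4 | 2 | $\chi$ |
| D | $-G$ | $+1$ | no $\mathcal S$ | 2 | 1 | none |
| C | $-G$ | $-1$ | no $\mathcal S$ | 2 | 1 | none |

We set $\nu=(D_1-D_2)/d$ in the first three classes and $\nu=0$ in the others. The number $n_0$ of protected zero modes is $N \bmod 2$ in classes D and DIII₀, and $|\nu|$ otherwise. Kramers pairs are always counted once. The sector $(\nu,n_0)$ is fixed as $N\to\infty$.

Let $G\in\mathcal G$ have density $\rho(G)\propto\exp[-\frac{\beta}{4d}\|G\|^2]$, where $\|\cdot\|$ is the Hilbert–Schmidt norm. This is the Gaussian ensemble of Ref. [8]. A *separable ensemble* is

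$$
H=PGQ ,\tag{2}
$$

where the deterministic matrices $P$ and $Q$ satisfy three conditions:

- They commute with the $E_j$.
- $Q=P^\tau$ whenever the class has a transposition.
- The operator norms of $P^{\pm1}$ and $Q^{\pm1}$ are bounded uniformly in $N$.

The map $G\mapsto H$ is a linear bijection of $\mathcal G$. Hence $H$ is almost surely diagonalizable, with $n_0$ zero modes and with nonzero eigenvalues $\lambda_a$ of multiplicity $d$. Sums over $a$ run over these nonzero eigenvalues.

### B. Eigenvector Overlaps and Normalization

Let $\Pi_a$ be the spectral projectors and $O_{ab}=d^{-1}\operatorname{Tr}\Pi_a\Pi_b^\dagger$. Define the mirror index $\bar a$ by $\lambda_{\bar a}=-\lambda_a$. Then $\Pi_{\bar a}=\mathcal S\Pi_a\mathcal S$ in the chiral classes, and $\Pi_{\bar a}=\Pi_a^\tau$ in classes D and C. With $\Pi_a^\pm=\frac12(\Pi_a\pm\Pi_{\bar a})$, we have

$$
\tfrac12(O_{aa}\pm O_{a\bar a})=d^{-1}\|\Pi_a^\pm\|^2 .
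$$

We define the *even* and *odd* overlaps by

$$
\mathcal O_\pm(z)=\frac1N\,\mathbb E\sum_a\frac{O_{aa}\pm O_{a\bar a}}2\,\delta^{(2)}(z-\lambda_a).\tag{3}
$$

For $z\ne0$, their sum is the overlap $\mathcal O_1$ of Refs. [1,8].

Write $\operatorname{tr}_jX=D_j^{-1}\operatorname{Tr}E_jX$ and $B=(QP)^{-1}$, and define positive numbers by

$$
b_j^2=\operatorname{tr}_jB^\dagger B,\qquad r_j=\operatorname{tr}_j(QQ^\dagger)^{-1},\qquad l_j=\operatorname{tr}_j(P^\dagger P)^{-1}.
$$

In classes D and C, put $(b_2,r_2,l_2)=(b_1,r_1,l_1)$. We unfold the spectrum by multiplying $H$ by a constant so that $b_1b_2=1$. The covariance then enters through

$$
\kappa=\sqrt{r_1r_2l_1l_2},\qquad e^{2\theta}=\frac{r_1l_1/b_1^2}{r_2l_2/b_2^2},\qquad e^{2\chi}=\frac{r_1l_2}{r_2l_1}.\tag{4}
$$

We assume that these bounded quantities converge, and use the same letters for their limits.

If $Q=P^\tau$, then $QQ^\dagger=(P^\dagger P)^\tau$ and $B^\tau=B$. In classes BDI₀ and CII₀ this gives $r_j=l_j$, so $\chi=0$. In classes CI₀ and DIII₀ it gives $r_1=l_2$, $r_2=l_1$, and $b_1=b_2$, so $\theta=0$.

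### C. Hard-Edge Overlaps

Let $n_N(s)$ be the mean number of eigenvalues in $|z|^2\le s$, zero modes included.

**Theorem 1.** *For an unfolded separable ensemble, the point process of nonzero eigenvalues converges in law to a limit that depends only on the class and on $n_0$. Let $n(s)$ be $n_0$ plus the mean number of points of this limit in $|z|^2\le s$. Then $n_N(s)\to n(s)$ at every continuity point of $n$, and $n(s)\to n_0$ as $s\to0$.*

We set

$$
\mathcal P(s)=n(s)/s .
$$

By the second formula in Eq. (1), this is the quantity that Refs. [7,8] identify with $\mathcal P_1$ and evaluate by replicas. We neither use nor prove their closed forms.

**Theorem 2.** *For an unfolded separable ensemble in any of the seven classes, as $N\to\infty$,*

$$
\pi\mathcal O_-\to\frac{\beta\kappa}{4}\cosh\chi,\qquad
\pi\mathcal O_+\to\frac{\beta\kappa}{4}\Big[\mathcal P(s)\cosh\theta+\frac\nu s\sinh\theta\Big].\tag{5}
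$$

*The convergence is against test functions in $C_c^\infty(\mathbb C\setminus\{0\})$. In particular,*

$$
\boxed{\ \pi\mathcal O_1\to\frac{\beta\kappa}{4}\Big[\cosh\chi+\mathcal P(s)\cosh\theta+\frac\nu s\sinh\theta\Big].\ }\tag{6}
$$

For $P=Q=I$, this is the relation (1) between overlap and density.

### D. Loss of Universality and the Sign of the Index

**Corollary 3.** *The limits in Theorem 2 have the following properties.*

*(i) In classes D and C, $\mathcal O_1$ is always proportional to $1+\mathcal P$.*

*(ii) In each chiral class and each sector, every real value of the free parameters occurs, even for ensembles with exactly the same eigenvalues as $G$. The limits of $\mathcal O_1$ include a continuum of pairwise nonproportional profiles. In classes BDI₀, CII₀, CI₀, and DIII₀, the profile is proportional to $1+\mathcal P$ only if $\theta=\chi=0$.*

*(iii) For $\nu\neq0$,*

$$
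\lim_{s\to0}\ s\,\frac{\mathcal O_+}{\mathcal O_-}=\frac{|\nu|\,e^{\theta\operatorname{sgn}\nu}}{\cosh\chi}.\tag{7}
$$

The parameter $\chi$ has a simple origin: conjugation by $e^{t\mathcal S}$ rescales the two off-diagonal blocks of $\Pi_a$. This conjugation does not preserve classes BDI₀ and CII₀, and $\theta$ instead measures inhomogeneity within the sublattices.

For example, take $H=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ in class BDI₀, with independent complex Gaussian entries of variance $\mathbb E|X_{ik}|^2\propto1/(w_iw_k')$. With bars denoting averages over sites, Eq. (4) gives

$$
e^{2\theta}=\frac{(\overline w)^2\big/\,\overline{w^2}}{(\overline{w'})^2\big/\,\overline{w'^2}} .
$$

Suppose $w'$ is constant and $w$ takes the values 1 and 3 equally often. Then the $1/s$ singularities of $\mathcal O_1$ in the sectors $\nu=1$ and $\nu=-1$ are in the ratio $4:5$, while the limiting eigenvalue processes coincide.

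## III. Exact Identities

### A. Reduction to a Pencil

Put $M=zB-G$, so that $z-H=PMQ$. The residue of $M^{-1}$ at $\lambda_a$ is $\Lambda_a=Q\Pi_aP$. We also write $\Lambda_a^\pm=Q\Pi_a^\pm P$.

In the chiral classes, $\Lambda_a^+$ and $\Lambda_a^-$ are the block-diagonal and off-diagonal parts of $\Lambda_a$, and $\Lambda_a^\tau=\Lambda_a$ if there is a transposition. In classes D and C, $(\Lambda_a^\pm)^\tau=\pm\Lambda_a^\pm$. In every class, $\Lambda_a^-\in\mathcal G$, and

$$
G\Lambda_a^\pm=\lambda_aB\Lambda_a^\mp,\qquad \Lambda_a^\pm G=\lambda_a\Lambda_a^\mp B .\tag{8}
$$

For $\delta G\in\mathcal G$, first-order perturbation theory gives

$$
\delta\lambda_a=d^{-1}\operatorname{Tr}\Lambda_a\,\delta G=d^{-1}\operatorname{Tr}\Lambda_a^-\,\delta G .\tag{9}
$$

Define

$$
K=GB^{-1},\qquad T=z^2(z^2-K^2)^{-1},\qquad t_j=\operatorname{Tr}E_jT,\qquad g(z)=\prod_a(1-z/\lambda_a).
$$

The traces $t_j$ depend only on the spectrum:

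$$
t_{1,2}=\frac d2\Big(n_0\pm\nu+\frac{zg'}g\Big)\ \ \text{(chiral)},\qquad t_1=n_0+\frac{zg'}g\ \ \text{(D, C)}.\tag{10}
$$

By rotation invariance and the argument principle, $\mathbb E\,t_j=d\,n_{N,j}(s)$. Here $n_{N,1},n_{N,2}=\frac12(n_N\pm\nu)$ in the chiral classes, and $n_{N,1}=n_N$ in classes D and C.

Let $\gamma=1$ in class AIII† and $\gamma=2$ otherwise. Let $\epsilon'=\epsilon$ in the four classes with $G^\tau=G$, and $\epsilon'=0$ otherwise. We abbreviate $\delta_a=\delta^{(2)}(z-\lambda_a)$.

**Proposition 4.** *For every separable ensemble and every $N$, as distributions on $z\neq0$,*

$$
\pi\,\mathbb E\sum_a\|\Lambda_a^-E_j\|^2\delta_a=\frac\beta4\,\mathbb E\,[D_j-t_j],\tag{11}
$$

$$
\pi s\,\mathbb E\sum_a\|B\Lambda_a^+E_j\|^2\delta_a=\frac d\gamma\,\mathbb E\Big[D_jt_j-t_j^2+\frac{\epsilon'}2z\partial_zt_j\Big].\tag{12}
$$

*Double poles are understood as principal values.*

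The proof uses two standard facts about $u=\log|\det M|^2$ on $(\mathbb C\setminus\{0\})\times\mathcal G$.

First, for a holomorphic vector field $V$ on $\mathcal G$, the Poincaré–Lelong formula [14] gives

$$
\bar VVu=\pi d\sum_a|V\lambda_a|^2\delta_a .\tag{13}
$$

The part of the hypersurface $\det M=0$ lying over nongeneric $G$ has complex codimension two and carries no mass.

Second, the principal value of a meromorphic function is a distribution, and taking principal values commutes with holomorphic derivatives [15]. We may therefore compute such derivatives algebraically.

All terms can be paired with $f(z)\rho(G)$, where $f$ is a test function. For derivatives of $u$, this follows from

$$
\int|fu|\,d^2z\le CN\log(2+\|G\|).\tag{14}
$$

For $t_j^2$, write $(g'/g)^2=g''/g-\partial_z(g'/g)$. The integral of $|fg''/g|$ is at most $C\sum_{a\ne b}(1+\log^+|\lambda_a-\lambda_b|^{-1})$. This has finite mean because the logarithm of the discriminant is integrable against $\rho$.

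### B. Odd Overlap

Let $\mathcal G'=E_j\mathcal G$. This is a subspace of $\mathcal G$ except in classes BDI₀ and CII₀. In orthonormal coordinates $G_\alpha$ on $\mathcal G'$, Gaussian integration by parts gives

$$
\mathbb E\sum_\alpha G_\alpha\partial_\alpha u=\frac{4d}\beta\,\mathbb E\sum_\alpha\bar\partial_\alpha\partial_\alpha u .
$$

The sum on the left is $-\operatorname{Tr}M^{-1}E_jG=D_j-t_j$. By Eq. (9),

$$
\sum_\alpha|\partial_\alpha\lambda_a|^2=d^{-2}\|\Lambda_a^-E_j\|^2 .
$$

Equation (13) now gives Eq. (11).

In classes BDI₀ and CII₀, take $\mathcal G'=\mathcal G$. This gives the sum of Eq. (11) over $j$. The two summands agree on each side, by $\Lambda_a^\tau=\Lambda_a$ and Eq. (10). ∎

### C. Even Overlap

For $\xi=E_j\xi E_j$, let $V_\xi$ be the holomorphic vector field $\delta G=\xi G+G\xi^\tau$. In class AIII†, omit all terms involving a transposition.

For anti-Hermitian $\xi$, the real field $V_\xi+\bar V_\xi$ preserves the Gaussian measure. By complex linearity, $V_\xi-\bar V_{\xi^\dagger}$ applied to any function has mean zero, for every $\xi$. Apply this to $V_{\xi^\dagger}u$ and sum over the matrix units $\xi$ of block $j$:

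$$
\mathbb E\sum_\xi V_\xi V_{\xi^\dagger}u=\mathbb E\sum_\xi\bar V_\xi V_\xi u .\tag{15}
$$

Equations (8) and (9) give $V_\xi\lambda_a=(\gamma\lambda_a/d)\operatorname{Tr}\xi B\Lambda_a^+$. The right side of Eq. (15) is therefore

$$
\frac{\pi\gamma^2s}{d}\,\mathbb E\sum_a\|B\Lambda_a^+E_j\|^2\delta_a .\tag{16}
$$

For the left side, we start from

$$
-\operatorname{Tr}M^{-1}\xi G=\operatorname{Tr}\xi[1-z(z-K)^{-1}] .
$$

The term with $G\xi^\tau$ is equal to this one in the chiral classes. In classes D and C, it is obtained by $z\to-z$. In all cases only the part even in $K$ remains, so

$$
V_\xi u=\gamma\operatorname{Tr}\xi(1-T).
$$

Put $\xi^\sigma=B\xi^\tau B^{-1}$. Then $V_\xi K=\xi K+K\xi^\sigma$, and

$$
\sum_\xi V_\xi V_{\xi^\dagger}u=-\frac\gamma{z^2}\sum_\xi\operatorname{Tr}\xi^\dagger T\big(\xi K^2+K\xi K+K\xi^\sigma K+K^2\xi^\sigma\big)T .\tag{17}
$$

Since $(B\mathcal C)^T=\epsilon B\mathcal C$, the matrix units satisfy

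$$
\sum_\xi\operatorname{Tr}\xi^\dagger A\xi A'=\operatorname{Tr}(E_jA)\operatorname{Tr}(E_jA'),\qquad
\sum_\xi\operatorname{Tr}\xi^\dagger A\xi^\sigma A'=\epsilon\operatorname{Tr}E_jAE_j^\tau A'^\sigma .
$$

We also have $K^2T=z^2(T-1)$, and $K^\sigma=\pm K$ according as $G^\tau=\pm G$. The four terms of the sum in Eq. (17) evaluate as follows.

- The first is $z^2t_j(t_j-D_j)$.
- The second is $(\operatorname{Tr}E_jKT)^2=0$.
- The last two are $\pm\epsilon\operatorname{Tr}E_jKE_j^\tau KT^2$ and $\epsilon\operatorname{Tr}E_jE_j^\tau K^2T^2$. They cancel in classes D and C. In the four classes with $G^\tau=G$, exactly one survives. Their sum is thus $\epsilon'\operatorname{Tr}E_jK^2T^2=-\frac{\epsilon'}2z^3\partial_zt_j$.

Hence Eq. (17) equals $\gamma[D_jt_j-t_j^2+\frac{\epsilon'}2z\partial_zt_j]$. Comparison with Eq. (16) proves Eq. (12). ∎

## IV. Large-$N$ Limit

Fix a nonnegative $f\in C_c^\infty(\mathbb C\setminus\{0\})$. Constants may depend on $f$, on the sector, and on the bounds for $P$ and $Q$.

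We use two estimates from Appendix A. For each fixed $R$ and all large $N$,

$$
\mathbb E\,L_R^2\le C_R,\qquad L_R:=1+\log\max_{|z|\le R}|g(z)| .\tag{18}
$$

For $x\ge1$,

$$
\mathbb P\big(G\text{ has more than }Cx\text{ singular values}\le x/\sqrt N\big)\le Ce^{-x}.\tag{19}
$$

### A. The Quadratic Term

Choose $R$ so that $f$ is supported in $|z|\le R/4$. By Jensen's formula, $g$ has at most $CL_R$ zeros in $|z|\le R/2$. Landau's lemma [16] gives

$$
\frac{g'}g=\sum_{|\lambda_a|\le R/2}\frac1{z-\lambda_a}+O(L_R),\qquad |z|\le R/4 .
$$

For any test function $h$, the principal value of $\int h(z)(z-\lambda)^{-1}(z-\lambda')^{-1}d^2z$ is bounded uniformly in $\lambda$ and $\lambda'$. Indeed, it is a divided difference of the Cauchy transform of $h$, which is Lipschitz.

The last two terms of Eq. (12), paired with $f$, are therefore $O(L_R^2)$. By Eq. (18), their means are $O(1)$. In every class, $dD_j/(\gamma N)=\beta/4+O(1/N)$. After pairing with $f$, Proposition 4 and Theorem 1 thus give

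$$
\frac{\pi}{dN}\,\mathbb E\sum_a\|\Lambda_a^-E_j\|^2\delta_a=\frac\beta4\frac{D_j}{dN}+O(N^{-1}),\tag{20}
$$

$$
\frac{\pi}{dN}\,\mathbb E\sum_a\|B\Lambda_a^+E_j\|^2\delta_a=\frac\beta4\frac{n_{N,j}(s)}s+O(N^{-1}).\tag{21}
$$

Since $B^{-1}$ is bounded, it follows that

$$
\mathbb E\sum_af(\lambda_a)\|\Lambda_a\|^2\le CN .\tag{22}
$$

### B. Isotropy Within a Sublattice

We next replace the matrices $B$, $P$, and $Q$ inside the norms by their block averages.

**Lemma 5.** *Let $W$ be a deterministic Hermitian matrix of bounded operator norm that commutes with the $E_j$. Put $\overline W=\sum_j(\operatorname{tr}_jW)E_j$. Outside an event of probability $Ce^{-cN^{3/4}}$, every vector $v$ satisfies*

$$
|v^\dagger(W-\overline W)v|\le C_1N^{-1/8}\big(\|v\|^2+\|Gv\|^2\big).\tag{23}
$$

*The same holds with $G^\dagger$ in place of $G$.*

*Proof.* Let $\mathcal K$ be the spectral subspace of $G^\dagger G$ for $[0,N^{1/2}]$. By Eq. (19), we may assume $\dim\mathcal K\le CN^{3/4}$.

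The matrix $G^\dagger G$ is block diagonal, and its law is invariant under conjugation by block unitaries. Hence $\mathcal K=\bigoplus_j\mathcal K_j$, and given its dimension, $\mathcal K_j$ is a uniformly random subspace of block $j$.

For a uniform unit vector in that block, the left side of Eq. (23) exceeds $y$ with probability at most $2e^{-cNy^2}$. Take a union bound over a $\frac14$-net of the unit sphere of $\mathcal K_j$, which has at most $9^{2\dim\mathcal K_j}$ points. With the stated probability, the compression of $W-\overline W$ to $\mathcal K$ then has operator norm $O(N^{-1/8})$.

The component of $v$ orthogonal to $\mathcal K$ has norm at most $N^{-1/4}\|Gv\|$, and Eq. (23) follows. Finally, $G^\dagger$ has the same law as $G$. ∎

We apply the lemma to $B^\dagger B$ and $(QQ^\dagger)^{-1}$, and its adjoint version to $(P^\dagger P)^{-1}$. Let $\Omega$ be the event that one of these three inequalities fails with the constant $3C_1$.

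For $\lambda_a$ in the support of $f$, Eq. (8) gives $\|G\Lambda_a^\pm\|+\|\Lambda_a^\pm G\|\le C\|\Lambda_a\|$. Outside $\Omega$, apply Eq. (23) to the columns of $\Lambda_a^+E_j$:

$$
\|B\Lambda_a^+E_j\|^2=b_j^2\|\Lambda_a^+E_j\|^2+O(N^{-1/8})\|\Lambda_a\|^2 .\tag{24}
$$

Next apply it to the columns of $\Lambda_a^\pm P^{-1}$, and then to the rows of $E_i\Lambda_a^\pm$. Since $\Pi_a^\pm=Q^{-1}\Lambda_a^\pm P^{-1}$, we obtain

$$
\|\Pi_a^\pm\|^2=\sum_{i,j}r_il_j\|E_i\Lambda_a^\pm E_j\|^2+O(N^{-1/8})\|\Lambda_a\|^2 .\tag{25}
$$

### C. The Exceptional Event

Overlaps have heavy tails, so we must also show that $\Omega$ contributes little to their mean.

Let $\Omega'$ be the unit neighborhood of $\Omega$ in $\mathcal G$. Changing $G$ by a matrix of norm at most one changes $\|v\|^2+\|Gv\|^2$ by a factor of at most three. Lemma 5 therefore gives $\mathbb P(\Omega')\le Ce^{-cN^{3/4}}$.

By mollification, choose a smooth $\zeta$ with $1_\Omega\le\zeta\le1_{\Omega'}$ whose first two derivatives are bounded by $N^C$. Put $\psi=(1+\|G\|^2)\zeta\rho$. With $\alpha$ running over orthonormal coordinates of $\mathcal G$, Eqs. (9) and (13) give

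$$
\frac\pi d\int\psi\sum_af(\lambda_a)\|\Lambda_a^-\|^2\,dG=\int\Big(\sum_\alpha\partial_\alpha\bar\partial_\alpha\psi\Big)\Big(\int fu\,d^2z\Big)dG .
$$

By Eq. (14) and the Cauchy–Schwarz inequality, the right side is at most $N^C\mathbb P(\Omega')^{1/2}$. On the support of $f$, Eq. (8) gives $\|\Lambda_a^+\|\le C\|G\|\|\Lambda_a^-\|$. Consequently,

$$
\mathbb E\Big[1_\Omega\sum_af(\lambda_a)\|\Lambda_a\|^2\Big]\to0 .\tag{26}
$$

### D. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* By Eqs. (22) and (26), we may insert Eqs. (24) and (25) into the normalized means with a total error $O(N^{-1/8})$. In the chiral classes, Eqs. (20) and (21) then give

$$
\pi\mathcal O_-=\frac\beta8(r_1l_2+r_2l_1)+o(1),
$$

$$
\pi\mathcal O_+=\frac\beta4\Big[\frac{r_1l_1}{b_1^2}\frac{n_N+\nu}{2s}+\frac{r_2l_2}{b_2^2}\frac{n_N-\nu}{2s}\Big]+o(1).
$$

Since $b_1b_2=1$, the coefficients in the first line are $\kappa e^{\pm\chi}$, and those in the second are $\kappa e^{\pm\theta}$. Theorem 1 now gives Eq. (5).

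In classes D and C, there is one block, with $b_1=1$ and $r_1l_1=\kappa$. The same substitution gives Eq. (5) with $\theta=\chi=0$. ∎

*Proof of Corollary 3.* Part (i) is immediate. Part (iii) follows from $s\mathcal P(s)\to|\nu|$.

For part (ii), take $Q=P^{-1}$, so that $H$ is similar to $G$. The choice $P=e^{t\mathcal S}$ is allowed in classes AIII†, CI₀, and DIII₀, and gives $\chi=4t$.

In classes AIII†, BDI₀, and CII₀, take $P=e^{t\xi}$. Here $\xi$ is Hermitian and supported on one sublattice, where its eigenvalues are $\pm1$ in equal numbers, with at most one zero. It can be chosen with $\xi^\tau=-\xi$, as a direct sum of Pauli matrices. This gives $\theta=\pm\log\cosh2t$, with the sign set by the sublattice. In class AIII†, the product of the two choices gives any pair $(\theta,\chi)$.

Suppose $\nu=0$. Then $\mathcal P$ is not constant. This is clear if $n_0=1$, and is proved in Appendix B if $n_0=0$. The shape of Eq. (6) therefore determines $\cosh\theta/\cosh\chi$.

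Suppose $\nu>0$ and $\chi=0$. Write $\mathcal P=\mathcal P_{\rm reg}+\nu/s$, where $\mathcal P_{\rm reg}\ge0$ and $s\mathcal P_{\rm reg}\to0$ as $s\to0$. The profile is

$$
1+\mathcal P_{\rm reg}\cosh\theta+e^\theta\nu/s .
$$

If it equals $c$ times the profile for $\theta'$, comparison of the poles gives $c=e^{\theta-\theta'}$. The remaining terms give

$$
(1-c)\big[1+\tfrac12(1+c)e^{-\theta}\mathcal P_{\rm reg}\big]=0 .
$$

Hence $c=1$ and $\theta=\theta'$. The case $\nu<0$ follows by exchanging the sublattices. ∎

## V. Conclusion

For separable Gaussian ensembles, the mean hard-edge overlap consists of two parts. The odd part counts the eigenvalues outside the circle through $z$, and is therefore flat near the origin. The even part counts those inside, one sublattice at a time. The spectrum fixes the shape of each contribution. In the chiral classes it does not fix their weights, so one amplitude is not enough to normalize the overlap.

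Exchanging the sublattices reverses the signs of $\theta$ and $\chi$, so both vanish when the sublattices are statistically equivalent. This suggests why the lattice model of Ref. [8] follows Eq. (1): apart from a few vacancies, a translation exchanges its sublattices.

We expect the form of Eq. (6) to persist for nonseparable covariances and for ergodic lattice models, but we have not proved this. A direct test is to make the hopping inhomogeneous on one sublattice, and to compare vacancies placed on one sublattice with vacancies placed on the other.

## Appendix A: Eigenvalues Near the Origin

We prove Theorem 1 and Eqs. (18) and (19). Multiplying $M$ on both sides by $\sum_jb_j^{-1/2}E_j$ leaves $G$ and the eigenvalues unchanged, so we may assume $b_j=1$. Apart from the symmetries of $B$, the argument uses only that its operator norm is bounded and that $b_j\to1$.

### 1. Small Singular Values

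Work in a basis where the $E_j$ are diagonal. Write $\tilde X=X\mathcal C$, with $\mathcal C=I$ in class AIII†. The independent parts of $\tilde G$ are one or two Gaussian blocks. They are

- rectangular in classes AIII†, BDI₀, and CII₀;
- complex symmetric in classes CI₀ and C;
- complex antisymmetric in classes DIII₀ and D.

After a constant rescaling, the $m$ distinct nonzero squared singular values of a block have the Laguerre density

$$
\propto\prod_iy_i^\mu e^{-y_i}\prod_{i<k}|y_i-y_k|^{\beta'} .
$$

In the three cases, $(\beta',\mu)$ equals $(2,|D_1-D_2|)$, $(1,0)$, and $(4,2n_0)$. For each fixed $k$, the $k$ smallest of the numbers $my_i$ converge jointly in law to positive limits [17].

Let $e_k$ be the elementary symmetric polynomials. For $\mu>0$, the Laguerre form of Aomoto's formula [18] gives

$$
\mathbb E\,e_k(1/y)=\binom mk\prod_{i=0}^{k-1}\frac1{\mu+i\beta'/2}\le\frac{(CN)^k}{(k!)^2}.
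$$

For $\mu=0$, shift by the smallest variable $y_{\min}$. The density shows that $my_{\min}$ is a standard exponential variable. It also shows that the other differences $y_i-y_{\min}$ form an independent Laguerre ensemble with $\mu=\beta'$.

Let $x_i$ be $\sqrt N$ times the nonzero singular values of $G$. Each value occurs at most twice. We have shown that

$$
\mathbb E\,{\prod}'(1+t/x_i^2)\le e^{C\sqrt t}.\tag{A1}
$$

The product runs over the distinct values of one block. If $\mu=0$, the smallest is omitted, and the bound holds conditionally on it.

Markov's inequality at $t=x^2$ proves Eq. (19). Applied at $t=4^k$, $k\ge0$, it shows that

$$
Y=1+\sup_{t\ge1}t^{-1/2}\sum_i\log(1+t/x_i^2)
$$

has an exponential tail, uniformly in $N$. Moreover, $\#\{i:x_i\le x\}\le Yx/\log2$ for $x\ge1$.

### 2. Expansion of the Determinant

By the singular value, Takagi, and Youla decompositions, $\tilde G$ has the law of $U\Sigma U^T$. Here $U$ is a Haar block unitary independent of $\Sigma$. In class AIII†, replace $U^T$ by an independent Haar block unitary.

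The rows and columns of $\Sigma$ in a set $I_0$ of size $dn_0$ vanish. Every other row $i$ has one nonzero entry, $\pm x_i/\sqrt N$, in column $\iota(i)$. The map $\iota$ is an involution fixing $I_0$.

Move the unitaries onto $\sqrt N\tilde B$, and call the result $A$. Expanding in minors shows that $\det M$ is a constant times $z^{dn_0}F_N(z)$, where

$$
F_N(z)=\sum_{I\cap I_0=\emptyset}\pm z^{|I|}\,\frac{\det A_{J,\iota(J)}}{\prod_{i\in I}x_i},\qquad J=I\cup I_0 .\tag{A2}
$$

Thus $F_N=F_N(0)\,g^d$.

Each entry of $A$ has bounded second moment, and the norm of any submatrix is a $C\sqrt N$-Lipschitz function of the unitaries. On products of unitary groups of size of order $N$, such functions have sub-Gaussian fluctuations of order one [19]. For $|J|=k$, this gives $\mathbb E\|A_{J,\iota(J)}\|^{2k}\le(Ck^2)^k$. The arithmetic–geometric mean inequality then yields

$$
\mathbb E|\det A_{J,\iota(J)}|^2\le(Ck)^k .\tag{A3}
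$$

By invariance under diagonal phases, the terms $I$ and $I'$ in Eq. (A2) are orthogonal unless $1_I+1_{\iota(I)}=1_{I'}+1_{\iota(I')}$. Given $I$, at most $2^{|I|}$ sets $I'$ satisfy this. Writing $\mathbb E_U$ for the average over the unitaries, we obtain, for bounded $s$,

$$
\mathbb E_U|F_N(z)|^2\le C\sum_k(Cs)^kk!\,e_k(x^{-2})=C\int_0^\infty e^{-t}\prod_i\Big(1+\frac{Cst}{x_i^2}\Big)dt\le e^{CY^2}.\tag{A4}
$$

By subharmonicity, a bound of the same form holds for $\mathbb E_U\max_{|z|\le R}|F_N|^2$.

### 3. Convergence

Truncate Eq. (A2) to the indices carrying the $k$ smallest singular values of each block. As in Eq. (A4), the mean square of the remainder is at most $e^{CY^2}\sum x_i^{-2}$, summed over the omitted indices. This sum is at most $CY^2/k$ once $k>CY$. The remainder therefore tends to zero in probability as $k\to\infty$, uniformly in $N$ and locally uniformly in $z$.

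A fixed truncation involves finitely many entries of $A$. Realize the relevant Haar columns in block $j$ as $Z(Z^\dagger Z)^{-1/2}$, with $Z$ a standard Gaussian matrix. Then $Z^\dagger Z/D_j\to I$.

Put $\tilde B$ in its own singular value, Takagi, or Youla form. Up to the Gram factors, the entries of $A$ become sums of independent centered quadratic terms with coefficients $O(N^{-1/2})$. By Lindeberg's theorem, they converge to a Gaussian array with the symmetries of $\tilde B$. Its variances depend on $B$ only through the $b_j$.

Hence $F_N$ converges in law, locally uniformly, to a random entire function $F$ whose law does not depend on $B$. The value $F(0)$ is the determinant of a Gaussian matrix and is almost surely nonzero. Hurwitz's theorem gives convergence of the zeros. Exchanging the sublattices shows that the sign of $\nu$ is irrelevant.

It remains to control the moments. The number $|F_N(0)|$ is the modulus of a Gaussian polynomial $h_N$ of bounded degree, divided by fixed powers of the determinants $\det(Z^\dagger Z/D_j)$. The logarithms of these determinants have bounded moments. The norm $\|h_N\|_{L^2}$ is bounded below because $F(0)\ne0$.

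For polynomials of bounded degree, the Carbery–Wright inequality [20] states that $\mathbb P(|h_N|\le y\|h_N\|_{L^2})\le Cy^c$. Therefore $\log^+(1/|F_N(0)|)$ has bounded second moment. Together with Eq. (A4) and the tail of $Y$, this proves Eq. (18).

By Jensen's formula, the eigenvalue counts in a fixed disk are bounded in $L^2$. Their means therefore converge at the continuity points of $n$. Finally, $n(s)\to n_0$ by dominated convergence, since $F(0)\ne0$. ∎

## Appendix B: The Function $\mathcal P$ Is Not Constant

We consider the chiral classes with $n_0=0$.

### 1. Classes AIII†, CI₀, CII₀, and DIII₀

We show that $\mathcal P(s)\to0$ as $s\to0$, and that $\mathcal P\not\equiv0$.

For $d=1$, we have $g=F_N$, and each singular value occurs once in Eq. (A2). For $d=2$, expand $g=\operatorname{Pf}\tilde M/\operatorname{Pf}(-\tilde G)$ over sets of $2\times2$ blocks of $\Sigma$. Each singular value again occurs once, and the terms are orthogonal. By Eq. (A3), a $2k\times2k$ Pfaffian minor of $A$ has mean square at most $(Ck)^k$.

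Since $g$ is even and $g(0)=1$, we find for $s\le1$ that

$$
\mathbb E_U|g(z)|^2\le1+s^2\,\Xi,\qquad \Xi=\int_0^\infty e^{-t}\prod_{\rm distinct}(1+Ct/x_i^2)\,dt .
$$

In each block, the smallest value satisfies $\mathbb E\,x_{\min}^{-3/2}\le C$. The conditional form of Eq. (A1) then gives $\mathbb E\,\Xi^{3/4}\le C$. By Jensen's formula,

$$
n_N(s/e)\le\mathbb E\log(1+s^2\Xi)\le Cs^{3/2}.
$$

Thus $\mathcal P(s)\to0$.

The coefficient of $z^2$ in $F$ depends nontrivially on some entry $w$ of the limiting Gaussian array. Fix all other variables. Then $F(z)$ is a polynomial in $w$, and it is nonconstant for some $z$. It therefore vanishes at some pair $(z,w)$. By Hurwitz's theorem, $F$ has a zero for an open set of values of $w$. This has positive probability, so $\mathcal P\not\equiv0$.

### 2. Class BDI₀

We show that $\mathcal P>1$, and that $\mathcal P(s)\to1$ as $s\to\infty$.

Take $\mathcal C=I$ and $m=N/2$. Let the two blocks of $B$ be independent complex symmetric Gaussian matrices with $\mathbb E|B_{ik}|^2=(1+\delta_{ik})/m$. Their operator norms are bounded outside an event of probability $e^{-cN}$, and $b_j\to1$. By Appendix A, the mean count $n_N$ for this pencil also converges to $n$.

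Fix $z$, put $\alpha=s/N$, and rescale $M$ by $1/\sqrt2$. It is now a symmetric matrix with independent Gaussian entries. Their variances are $1$ between the sublattices and $\alpha(1+\delta_{ik})$ within them.

Let $\mathsf m$ be the Gaussian density times surface measure on $\{\det M=0\}$. Let $v$ be a unit null vector, with sublattice weights $p$ and $q=1-p$. The unit conormal to the hypersurface is $vv^T$. Its block-diagonal and off-diagonal parts have squared norms $p^2+q^2$ and $2pq$. Apply the integration by parts of Sec. III B to each group of entries:

$$
\frac{n_N(s)}{N-n_N(s)}=\frac sN\,\frac{\int(p^2+q^2)\,d\mathsf m}{\int2pq\,d\mathsf m}=\frac sN\langle\cosh y\rangle .\tag{B1}
$$

Here $p/q=e^y$, and the average is taken with weight $pq\,d\mathsf m$.

Parametrize the hypersurface by $v$ and the restriction $M'$ of the bilinear form $M$ to $v^\perp$. The Jacobian is proportional to $|\det M'|^2$. The density of $v$ under $\mathsf m$ is therefore proportional to the density of $Mv$ at zero, times $\mathbb E[\,|\det M'|^2\mid Mv=0\,]$.

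By invariance, take $v=\sqrt p\,e+\sqrt q\,e'$, with basis vectors $e$ and $e'$ on the two sublattices. The volume element is $(pq)^{m-1}dp=(pq)^m\,dy$. With $\Delta=p^2+q^2+2\alpha pq$, the density of $Mv$ at zero is proportional to

$$
[(q+\alpha p)(p+\alpha q)]^{1-m}\Delta^{-1}.
$$

The conditioning affects only the row of $M'$ along $\sqrt q\,e-\sqrt p\,e'$. Its entries remain independent and centered. The variances of its diagonal entry, and of its other entries on the two sublattices, are

$$
a_0=\frac{2\alpha}\Delta,\qquad a_1=\frac\alpha{q+\alpha p},\qquad a_2=\frac\alpha{p+\alpha q}.
$$

Expanding the determinant along this row and column gives

$$
\mathbb E[\,|\det M'|^2\mid Mv=0\,]=c_0a_0+c_1a_1a_2+c_2(a_1^2+a_2^2),
$$

where the $c_i\ge0$ do not depend on $p$.

Put $\omega=\cosh y$ and $\ell=1+\alpha^2+2\alpha\omega$. The weight in Eq. (B1) is then a nonnegative combination of the three measures

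$$
\frac{\ell^{1-m}\,dy}{(\omega+\alpha)^2},\qquad\frac{\ell^{-m}\,dy}{\omega+\alpha},\qquad\frac{[(1+\alpha^2)\omega+2\alpha]\,\ell^{-1-m}\,dy}{\omega+\alpha}.
$$

By dominated convergence, their masses and first moments in $\omega$ tend to those of $\omega^{-k}e^{-s\omega}dy$, for $k=2,1,0$. At continuity points, $\mathcal P(s)$ therefore lies between the smallest and the largest of

$$
\frac{\int\omega^{1-k}e^{-s\omega}dy}{\int\omega^{-k}e^{-s\omega}dy},\qquad k=0,1,2 .
$$

Each ratio exceeds one and tends to one as $s\to\infty$. ∎

## References

1. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).
2. P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).
3. Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).
4. M. Osman, arXiv:2409.16144.
5. J. C. Osborn, Phys. Rev. Lett. **93**, 222001 (2004).
6. Z. Xiao, R. Shindou, and K. Kawabata, Phys. Rev. Research **6**, 023303 (2024).
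7. Z. Chen, Z. Xiao, Y. Liu, and S. Ryu, preprint (2026), as cited in Ref. [8]. For an account of the hard-edge duality, see P. J. Forrester, A. A. Rahman, and B.-J. Shen, arXiv:2611.10990, Sec. 2.8.
8. Z. Chen, Z. Xiao, and S. Ryu, *Universal Eigenvector Statistics of Non-Hermitian Random Matrices*, arXiv:2609.22079.
9. Y. V. Fyodorov, arXiv:2609.13434.
10. S. Belinschi, M. A. Nowak, R. Speicher, and W. Tarnowski, J. Phys. A **50**, 105204 (2017).
11. G. Cipolloni, L. Erdős, J. Henheik, and D. Schröder, J. Funct. Anal. **287**, 110495 (2024).
12. C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).
13. G. Akemann, Y. V. Fyodorov, and D. V. Savin, arXiv:2511.21643.
14. P. Griffiths and J. Harris, *Principles of Algebraic Geometry* (Wiley, 1978), Chap. 3.
15. M. Herrera and D. Lieberman, Math. Ann. **194**, 259 (1971).
16. E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. (Oxford, 1986), Sec. 3.9, Lemma α.
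17. J. A. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009).
18. K. Aomoto, SIAM J. Math. Anal. **18**, 545 (1987); M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004), Chap. 17.
19. E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).
20. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
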